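# Exploiting Superposition for Max-Consensus in Nearly Optimal Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a factor $(\log n)^{o(1)}$, the worst-case expected time that $n$ agents need to agree on the exact maximum of their real initial states over a noiseless fading channel. The network is synchronous, undirected and connected, with diameter $D$, and real arithmetic is exact. In one iteration each agent broadcasts three signals, which share an unknown positive coefficient on each link. We give a randomized protocol that reaches max-consensus in $O(D+\log^{1+\varepsilon}n)$ expected iterations for every fixed $\varepsilon>0$. It needs no identifiers and no knowledge of the network. Conversely, if the coefficients are i.i.d. with a density, every protocol needs $\Omega(D+\log n)$ expected iterations on some network and input.

## 1 Introduction

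In a max-consensus problem, all agents have to learn the largest of their initial states. If each agent can read the states of its neighbors separately, $D$ steps suffice [3]. Over a wireless channel with time division, however, one such step may occupy $n$ slots.

Molinari, Stańczak and Raisch [1] proposed letting the agents broadcast together and working with the superposed signals. They proved finite-time convergence over an ideal channel, and [2] extends this to unknown fading. The gain in speed is supported there by simulations. This leaves open how fast max-consensus can be when superposition is used in the best way.

Several partial answers are known. Randomly scheduled broadcasts are analyzed in [4]. In a single-hop network with collision detection, the maximum can be found in $O(\log n)$ expected slots [5]. Short binary words can be compared digit by digit, as is done for noisy star-shaped networks in [6] and for leader election in $O(D+\log n)$ rounds in [7], but the cost of this approach grows with the word length. The closest result is due to Censor-Hillel, Kantor, Lynch and Parter [8]. In a multi-hop network that adds messages bitwise, their tournament finds the maximum in $O(D\log n/\log\log n)$ rounds with high probability. Each stage of the tournament crosses the whole network, so the costs of distance and of contention are multiplied.

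We show that, in expectation, these costs essentially add. In the noiseless model of [2], with three signals per iteration instead of two, one randomized protocol reaches max-consensus on every connected undirected graph in expected time
$$O\big(D+\log^{1+\varepsilon}n\big)\ \text{ for every fixed }\varepsilon>0,\qquad\text{and also}\qquad (D+\log n)\,2^{O(\sqrt{\log\log n})}.$$
Thus, once $D\ge\log^{1+\varepsilon}n$, interference costs only a constant factor compared with a network of dedicated links. Under i.i.d. fading with a density, we prove a worst-case lower bound of $\Omega(D+\log n)$ for arbitrary measurable pre- and post-processing. For comparison, if simultaneous transmissions are simply lost, delivering a single message takes $\Omega(\log^2n)$ slots on some graphs of radius two [9].

The protocol alternates two reductions. Clustering reduces the diameter, and works well when there are few agents. Sampling reduces the number of agents, and is cheap when the diameter is small. A thinning procedure connects each sample through few relays, which allows the two reductions to be applied recursively.

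Several ingredients are borrowed. Silencing agents that cannot be maximal, and doubling an unknown time scale, appear in [1]. That the number of distinct messages matters more than the number of transmitters is the starting point of [8], which also eliminates candidates by sampling. Pipelined waves and the division of a network into rings of layers are used in [10, 11]. Our clustering is a variant of the random shifts of [12, 13], which were brought to radio networks in [14].

Section 2 sets up the model, and Section 3 develops the communication primitives. The protocol is constructed and analyzed in Section 4. Section 5 proves the lower bound, and Section 6 concludes.

### 1.1 Notation

Logarithms are to base 2, and $\mathbb N$ is the set of positive integers. A prime denotes transposition of a vector. The neighbors of node $i$ in the graph $(\mathcal N,\mathcal A)$ form the set $N_i$. A set of nodes is identified with the subgraph it induces. Two sets are *separated* if they are disjoint and no arc joins them. Constants in $O(\cdot)$ are absolute, except that they may depend on $\varepsilon$ in bounds containing $\varepsilon$.

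## 2 Problem Description

The agents $\mathcal N=\{1,\dots,n\}$, $n\ge2$, are the nodes of a fixed, connected, undirected graph of diameter $D$. Agent $i$ has an initial information state $x_i(0)\in\mathbb R_{\ge0}$, and $x^*=\max_i x_i(0)$. All agents start together and work in iterations $k\in\mathbb N$.

A *protocol* gives each agent's broadcasts and information states $x_i(k)$ as Borel functions of its initial state, a random seed, and the signals it has received so far. The *consensus time* is
$$\bar k=\inf\{k\ge0\mid x_i(t)=x^*\text{ for all }i\in\mathcal N\text{ and all }t\ge k\}.$$
As in [1], agents are not required to detect that this time has passed.

### 2.1 Interference Model

In iteration $k$, agent $j$ broadcasts three orthogonal signals, collected in $\tau_j(k)\in\mathbb R^3$. At the same time, agent $i$ receives
$$z_i(k)=\sum_{j\in N_i}h_{ij}(k)\,\tau_j(k),\qquad h_{ij}(k)>0. \tag{1}$$
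The coefficients are unknown to the agents. As in [2], signals sent over one link in one iteration share their coefficient, and there is no receiver noise. The ideal channel of [1] is the case $h_{ij}(k)=1$. In Sections 3 and 4 the coefficients are arbitrary, and may even be chosen by an adversary who sees all signals.

### 2.2 A Function Unaffected by Fading

A *symbol* is a nonnegative number, $\bot$ (silence), or $\top$ (conflict). The *join* of a family of symbols is obtained by first discarding every $\bot$. The result is $\bot$ if nothing remains, the number $a$ if only copies of $a$ remain, and $\top$ otherwise. The join is associative, commutative and idempotent.

**Proposition 1.** *In one iteration, every agent can broadcast a symbol and obtain the join of its neighbors' symbols.*

*Proof.* Encode $\bot$ as $0$, a number $a$ as $[1,a,a^2]'$, and $\top$ as $[2,1,1]'$, which is the sum of the encodings of $0$ and $1$. Let $[\mu_0,\mu_1,\mu_2]'$ be received. Then $\mu_0=0$ exactly when all neighbors are silent.

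Otherwise $\mu_1/\mu_0$ and $\mu_2/\mu_0$ are the first two moments of a probability distribution. Its support consists of the numbers sent, together with $0$ and $1$ if $\top$ was sent. The join is a number exactly when this distribution has zero variance, that is, when $\mu_0\mu_2=\mu_1^2$. That number is $\mu_1/\mu_0$. ∎

The protocol uses the channel only through Proposition 1. Every procedure follows a fixed timetable that depends only on its parameters, and agents not taking part are silent. Copies of a procedure can therefore run simultaneously on separated sets without affecting each other. All random draws are independent.

## 3 Communication Primitives

### 3.1 Sweeps

**Definition 1.** A *layering* of height $R$ of a set $V$ is a map $d:V\to\{0,\dots,R\}$ whose values at adjacent agents differ by at most one. Each agent $v$ knows $d(v)$. Agent $u$ is an *ancestor* of $v$, and $v$ a *descendant* of $u$, if $V$ contains a path from $u$ to $v$ along which $d$ increases by one at every step. The case $u=v$ is included.

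Suppose that every agent holds a symbol. A *down sweep* gives each agent the join of the symbols of its ancestors. An *up sweep* does the same for descendants.

**Proposition 2.** *Given a layering of height $R$, any $q$ sweeps in the same direction, with inputs known at the start, can be completed in $R+3q$ iterations.*

*Proof.* Number the down sweeps $p=0,\dots,q-1$. In iteration $d(v)+3p+1$, agent $v$ broadcasts the join of its input for sweep $p$ and, if $d(v)\ge1$, the symbol received in the preceding iteration. Comparing times modulo 3 shows that the neighbors broadcasting in that preceding iteration are those in layer $d(v)-1$, and that they are serving sweep $p$. Induction on $d(v)$ gives the claim. For up sweeps, replace $d$ by $R-d$. ∎

In a *flood*, a root broadcasts a number, and every other agent repeats once the first symbol other than $\bot$ that it receives. The time of this reception is the agent's distance from the root, called its *depth*. Depth is a layering in which the root is an ancestor of every agent.

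With this layering, one sweep lets the root send a number to everyone, or learn whether anyone has raised a flag. With one sweep for each possible value, the root learns the maximum of integers from $\{0,\dots,s\}$ in $O(R+s)$ iterations.

### 3.2 Tickets

For $\eta>0$ and $R\in\mathbb N$, an *$(\eta,R)$-ticket* is a random integer $g\in\{0,\dots,R\}$ with $\Pr(g\ge t)=2^{-\eta t}$ for $t=0,\dots,R$. The next estimate is the memorylessness argument behind [12, 13].

**Proposition 3.** *Let every member $u$ of a finite nonempty set $U$ have a fixed integer $f_u$ and an independent $(\eta,R)$-ticket $g_u$. Call $g_u-f_u$ its score. For $\Delta\in\{0,\dots,R\}$, let $Z$ be the number of members whose score is at least the highest score minus $\Delta$. Then*
$$\mathbb E Z\le 2^{\eta(\Delta+1)}+|U|\,2^{-\eta(R-\Delta)}.$$

*Proof.* The case $|U|=1$ is clear. For every integer $t$,
$$\Pr(g_u\ge t)\le2^{\eta(\Delta+1)}\Pr(g_u\ge t+\Delta+1)+2^{-\eta(R-\Delta)}.$$
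Indeed, the first term suffices if $t+\Delta+1\le R$, and the second suffices otherwise.

Condition on all tickets except $g_u$. There is an integer $t$ such that $u$ is counted in $Z$ exactly when $g_u\ge t$, and has the strictly highest score exactly when $g_u\ge t+\Delta+1$. Apply the inequality, take expectations and sum over $u$. The claim follows because at most one member has the strictly highest score. ∎

### 3.3 Clustering

The first reduction cuts a ring of the network into pieces that do not interfere. A few agents are left out.

**Proposition 4.** *Let $U\subseteq S\subseteq\mathcal N$, where each agent knows whether it belongs to $U$ and to $S$. Suppose that every agent of $S$ is within distance $H$ of $U$ inside $S$, where $H\ge2$ is an integer. Let $0<\eta\le1/3$. In $O(H)$ iterations the agents can form pairwise separated clusters in $S$ such that:*

*a) every cluster has a center in $U$, and each of its agents knows its distance from the center inside the cluster, which is at most $2H$;*

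*b) each fixed $v\in S$ is left out with probability at most $3\eta+|U|\,2^{-\eta(H-2)}$.*

*Proof.* Distances and neighbors are taken in $S$. Each $u\in U$ draws an $(\eta,H)$-ticket $g_u$ and a label uniform on $[0,1]$. The labels are distinct almost surely. Put
$$t(v)=\min_{u\in U}\big(H-g_u+\operatorname{dist}(u,v)\big)\le2H,$$
and let $\lambda(v)$ be the join of the labels of the minimizers.

Agent $v$ broadcasts $\lambda(v)$ in iteration $t(v)+1$. It has the required information by induction on $t(v)$. The time $t(v)$ is the first iteration in which $v$ hears something, or $H-g_v$ if $v\in U$ and this is earlier. The symbol $\lambda(v)$ is what $v$ hears in iteration $t(v)$, joined with its own label if $v\in U$ and $t(v)=H-g_v$.

After iteration $2H+1$, all agents broadcast $\lambda(v)$ once more. Call $v$ *interior* if $\lambda(v)$ is a number shared by all its neighbors. Each agent can test this. Every interior $u\in U$ for which $\lambda(u)$ is its own label becomes a center. It starts a flood of $2H$ iterations among the interior agents, and its cluster consists of itself and the agents reached.

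The map $\lambda$ is constant on each connected component of the interior agents, so a component contains at most one center. Hence the clusters are separated and a) holds.

For b), give $u$ the score $g_u-\operatorname{dist}(u,v)$ at $v$. Suppose that some $u$ leads all others at $v$ by at least 3. By the triangle inequality, it also leads by at least 3 at every agent of a shortest path from $u$ to $v$. It therefore leads by at least 1 at every neighbor of this path. So the path is interior and carries the label of $u$. Its length is at most $t(v)\le2H$, and thus $v$ is in the cluster of $u$.

Apply Proposition 3 with $\Delta=2$ to the members of $U$ at finite distance from $v$. The probability that no such leader exists is $\Pr(Z\ge2)\le\mathbb EZ-1$. Since $2^{3\eta}-1\le3\eta$, b) follows. ∎

### 3.4 Thinning

Proposition 4 needs $H$ to exceed $\log|U|$ considerably. To obtain smaller clusters, we must therefore reduce the number of relays as well as the number of competing values. Choosing one relay at each hop would incur a contention delay at every hop. The following procedure treats the layers in dyadic order and incurs that delay only logarithmically often.

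**Proposition 5.** *Let $V$ be connected, with $|V|\le2^s$ for some $s\in\mathbb N$, and with a root $r$. Suppose that every agent knows its depth, and that all depths are less than $R$, where $R\ge2$ is a power of two. Let $M\subseteq V$ be a set of marked agents. In $O(R+s\log R)$ iterations the agents can select $W\subseteq V$ such that:*

*a) $M\cup\{r\}\subseteq W$, and every agent of $W\setminus\{r\}$ has a neighbor in $W$ whose depth is smaller by one;*

*b) $\mathbb E|W|\le1+2R^3|M|$.*

*Proof.* Start with $W=V$, which satisfies a). Make one pass for each $b=R/2,R/4,\dots,1$. In pass $b$, each odd multiple $a<R$ of $b$ defines a *segment*, consisting of the agents of $W$ with depth in $[a,a+b]$. It is layered by depth minus $a$. Its *clients* are its agents that have depth $a+b$ or belong to $M$. Each segment proceeds as follows.

1. Its agents of depth $a$ draw $(1,s)$-tickets.
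2. By $s+1$ down sweeps, each client learns the largest ticket among its ancestors of depth $a$.
3. By $s+1$ up sweeps, each agent of depth $a$ learns whether its ticket is the largest one for some descendant client. If so, it is *selected*.
4. After one more down sweep, the agents of the segment without a selected ancestor leave $W$.

Alternate segments are treated in two batches, so that segments running together are separated. A pass takes $O(b+s)$ iterations, which gives the time bound.

By a), every client has an ancestor of depth $a$ in its segment. It therefore has a selected ancestor and stays. An agent that stays at a depth in $(a,a+b]$ keeps its path to a selected ancestor. For every other agent except $r$, nobody in the preceding layer leaves during this pass. Thus a) is preserved.

Each $a\in\{1,\dots,R-1\}$ is the first layer of a segment in exactly one pass $b$. Let $e_a$ be the expected number of agents selected there, and put $e_R=0$. The number $a+b$ is a multiple of $2b$. Hence it either equals $R$ or was the first layer of a segment in an earlier pass. The expected number of clients is therefore at most $e_{a+b}+|M|$.

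Given the earlier passes, Proposition 3 with $\Delta=0$ and zero offsets shows that one client causes at most $2+2^s2^{-s}=3$ selections in expectation. Consequently,
$$e_a+\tfrac32|M|\le3\big(e_{a+b}+\tfrac32|M|\big).$$
Iterating at most $\log R$ times gives $e_a\le\frac32\,3^{\log R}|M|\le2R^2|M|$. Every agent of the final set $W\setminus\{r\}$ was selected in its layer, so summing over $a$ proves b). ∎

## 4 Max-Consensus Protocol

### 4.1 Protocol Design

Fix a power of two $K\ge2^{10}$. For $j=0,\dots,K$, put
$$s_j=K^j,\qquad D_j=K^{j+7}.$$

**Definition 2.** An *instance* is a connected set $V$ of agents with a root $r$, in which every agent $v$ holds a number $y_v\ge0$. It is *$j$-admissible* if all distances from $r$ inside $V$ are less than $D_j$ and

- for $j=0$, at most $K^6$ of the numbers are nonzero;
- for $j\ge1$, $|V|\le2^{s_j}$.

The procedure $\mathrm{Gather}_j$ is meant to bring $\max_v y_v$ to the root of a $j$-admissible instance. Each call works on its own copies of the numbers. It begins with a flood that determines the depths $d(v)<D_j$. Agents that obtain no such depth remain silent.

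**Procedure $\mathrm{Gather}_0$.** Perform $K^7$ up sweeps. Every agent with $y_v>0$ enters $y_v$ into one of them, chosen uniformly, and enters $\bot$ into the others. The root returns the largest number it obtains, or $0$ if it obtains none.

**Procedure $\mathrm{Gather}_j$, $j\ge1$.** Set
$$s=s_j,\qquad H=\tfrac14D_{j-1},\qquad\gamma=\tfrac14\,2^{-s/(2K)},\qquad q=s/\gamma. \tag{2}$$
For $\ell=1,\dots,4K$, *ring* $\ell$ consists of the agents with $(\ell-1)H\le d(v)\le\ell H$. Rings of equal parity are separated, so odd and even rings are always served in two batches.

Apply Proposition 4 once to every nonempty ring $\ell$, with $\eta=K^{-3}$ and with $U$ the agents of depth $(\ell-1)H$. In a cluster of ring $\ell$, the agents with $d(v)>(\ell-1)H$ are the *children* of its center. An agent $v\ne r$ can be a child only in ring $\lceil d(v)/H\rceil$, so it has at most one center.

All clusters are initially *open*. Perform $14K$ *rounds*. In each round, every open cluster executes the following steps, using its center $u$ as the root.

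1. The center sends $y_u$ to the cluster. A child $v$ is *active* if $y_v>y_u$.
2. The active children draw $(1,s)$-tickets, and the largest ticket $g^*$ is made known to the cluster. Each active child joins the *sample* $M$ independently with probability $p=\min(1,q2^{-g^*})$. If no child is active, $M=\emptyset$.
3. The cluster is thinned to a set $W$ by Proposition 5, with $R=D_{j-1}$.
4. $\mathrm{Gather}_{j-1}$ is run four times on $W$, with the numbers $y_v$ on $M$ and $0$ elsewhere. Let $\xi_u$ be the largest result.
5. The center sends $\xi_u$ to the cluster. Any $v\in M$ with $y_v>\xi_u$ raises a flag. If a flag is raised, the cluster is informed and is *closed* for all later rounds.

At the end of the round, after both batches, each of these centers sets $y_u\leftarrow\max(y_u,\xi_u)$. After the last round, $r$ returns $y_r$.

Step 5 removes a cluster whose recursive calls have failed, so that it cannot keep disturbing the clusters closer to the root. The resulting loss is acceptable because the maximum passes through at most $4K$ clusters.

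An agent that expects a number but obtains $\bot$ or $\top$ uses $0$ instead. With this convention the procedures can be run on any set, with any number of roots. The timetable keeps iterations carrying the numbers $y_v$ apart from those carrying labels or flags, and a join creates no new number. This gives the following safety property.

> **(S)** In every execution, a returned number is either $0$ or the initial number of a participant.

### 4.2 Analysis

**Proposition 6.** *There is an absolute constant $c$ such that, for $0\le j\le K$, $\mathrm{Gather}_j$ lasts at most $c\,113^jD_j$ iterations. On a $j$-admissible instance it returns $\max_v y_v$ with probability at least $1-1/K$.*

*Proof.* Let $t_j$ be the duration. Proposition 2 gives $t_0=O(D_0)$. For $j\ge1$, the flood and the clustering take $O(D_j)$ iterations. They are followed by $28K$ batches, each of length
$$4t_{j-1}+O(D_{j-1}+s_j\log D_{j-1}).$$
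Since $j\le K$, we have $s_j\log D_{j-1}=K^j(j+6)\log K\le D_{j-1}$. Hence, for a suitable $c$, both $t_0\le cD_0$ and $t_j\le112Kt_{j-1}+cD_j$ hold. The time bound follows by induction.

We also prove the probability bound by induction. For $j=0$ it is trivial if all numbers vanish. Otherwise, fix an agent holding the maximum. Another agent chooses the same sweep with probability at most $K^6/K^7$, which settles this case. Now let $j\ge1$.

*a) The sample.* Consider an open cluster with $A\ge1$ active children, and condition on everything before the round. Note that $A\le2^s$. A $(1,s)$-ticket satisfies $\mathbb E2^g=s/2+1\le s$, so $\mathbb E2^{g^*}\le As$.

Call an active child a *survivor* if its number is larger than every number in the sample. List the active children by nonincreasing number. The $i$th can survive only if none of the first $i$ is sampled. Given $g^*$, the expected number of survivors is thus at most $\sum_{i\ge1}(1-p)^i=(1-p)/p\le2^{g^*}/q$. Therefore
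$$\mathbb E[\text{number of survivors}]\le As/q=\gamma A. \tag{3}$$

A ticket can be written as $g=\min(s,\lfloor\log(1/X)\rfloor)$ with $X$ uniform on $(0,1)$, and then $2^{-g}\le2X+2^{-s}$. It follows that $\mathbb E2^{-g^*}\le2/(A+1)+2^{-s}\le3/A$. Hence
$$\mathbb E|M|\le3q. \tag{4}$$

*b) Closing is unlikely.* By Proposition 5a), $W$ is connected, and all its distances from $u$ are at most $2H<D_{j-1}$.

If $j=1$, then $q<6K$, and (4) gives $\Pr(|M|>K^6)\le18K^{-5}\le K^{-4}$.

If $j\ge2$, then $q=4K^j2^{s_{j-1}/2}$. By (4) and Proposition 5b), $\mathbb E|W|\le25K^{4j+18}2^{s_{j-1}/2}$. Markov's inequality gives
$$\Pr\big(|W|>2^{s_{j-1}}\big)\le25K^{4j+18}\,2^{-K^{j-1}/2}\le K^{-4},$$
because $K^{j-1}/2\ge(4j+22)\log K+5$ for $K\ge2^{10}$ and $j\ge2$.

So the instance in Step 4 is $(j-1)$-admissible except with probability $K^{-4}$. If it is admissible, all four calls fail with probability at most $K^{-4}$. A given open cluster is therefore closed in a given round with conditional probability at most $2K^{-4}$. A cluster without active children is not closed in that round.

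*c) Activity dies out.* Let $A_\ell(t)$ be the number of children in ring $\ell$ that, after $t$ rounds, lie in an open cluster and hold a larger number than their center. Put $A_{4K+1}(t)=0$. A child $v$ counted in $A_\ell(t+1)$ is of one of two kinds.

- Its number did not change in round $t+1$. Then it was active in that round and $y_v>\xi_u$. Since its cluster stayed open, $\xi_u$ is at least every sampled number. So $v$ is a survivor.
- Its number increased. By (S), $v$ is then the center of a cluster of ring $\ell+1$ that was open and had an active child. There are at most $A_{\ell+1}(t)$ such centers.

By (3), conditionally on the clustering and the first $t$ rounds,
$$\mathbb E A_\ell(t+1)\le\gamma A_\ell(t)+A_{\ell+1}(t).$$
Consider the Lyapunov function $\Phi(t)=\sum_{\ell=1}^{4K}\gamma^{-\ell}A_\ell(t)$. Since $\gamma\le1/4$,
$$\mathbb E\Phi(t+1)\le2\gamma\,\mathbb E\Phi(t)\le\gamma^{1/2}\,\mathbb E\Phi(t).$$
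By (2), $\Phi(0)\le2^s\gamma^{-4K}\le\gamma^{-6K}$. Thus $\mathbb E\Phi(14K)\le\gamma^K\le4^{-K}$. A nonzero value of $\Phi$ is at least 1, so $\Phi(14K)=0$ except with probability $4^{-K}$.

*d) The route of the maximum.* Fix an agent that initially holds the maximum. Pass from it to its center, then to the center of that agent, and so on. The ring index falls by one at each step, and the only possible center in ring 1 is $r$. The chain therefore reaches $r$ within $4K$ steps, unless one of its agents was left out by the clustering.

The agent at which the chain enters ring $\ell$ is determined by the clusterings of rings with larger index. These are independent of the clustering of ring $\ell$. By Proposition 4b), each step fails with probability at most
$$3K^{-3}+2^{s-(H-2)/K^3}\le4K^{-3}.$$
So the chain breaks with probability at most $16K^{-2}$.

The chain is fixed before the rounds begin. By b), one of its clusters is closed with probability at most $4K\cdot14K\cdot2K^{-4}=112K^{-2}$.

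Suppose that the chain is complete, its clusters stay open, and $\Phi(14K)=0$. Then each center on the chain ends with a number at least as large as that of its child. Numbers never decrease, so by (S) the root returns the maximum. The total failure probability is at most $128K^{-2}+4^{-K}\le1/K$. ∎

### 4.3 Unknown Networks

It remains to choose a root and to remove the need to know suitable parameters.

**Theorem 1.** *There are an absolute constant $C$ and a randomized protocol for the channel (1) with the following properties. All agents run the same program, with private randomness and without identifiers or knowledge of the graph, of $n$ or of $D$. For every connected undirected graph, all initial states and all positive coefficients, the information states are nondecreasing and never exceed $x^*$. Moreover, for every $m\in\mathbb N$,*
$$\mathbb E\bar k\le C^m\Big(D+(\log n)^{1+7/m}+2^{m^2}\Big). \tag{5}$$

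*Proof.* For a power of two $K\ge2^{m+10}$, *epoch* $(m,K)$ has three parts.

First, every agent draws a $(1/K,D_m)$-ticket and sets a counter to zero. In each of $2D_m$ steps, it increments the counter if the counter is below its ticket or below the counter of a neighbor. Under this rule, adjacent counters never differ by more than one. A step can therefore be implemented in three iterations, in which the agents signal their counters modulo 3. An agent becomes a root if its final counter equals its ticket.

Second, the agents run $\mathrm{Gather}_m$ with $y_v=x_v(0)$.

Third, each root floods its result for $D_m$ iterations. A root, or an agent that receives a number in this flood, raises its information state to that number if it is larger.

By (S), no epoch can raise a state above $x^*$. An epoch lasts at most $c_1113^mK^{m+7}$ iterations, for an absolute constant $c_1$.

Call $K$ *sufficient* if $K^m\ge\log n$ and $K^{m+7}>D$. Suppose that $K$ is sufficient, and let $g^*$ be the largest ticket. No counter exceeds $g^*$. By induction on $d$, an agent at distance $d$ from a holder of $g^*$ reaches $g^*$ within $g^*+d\le2D_m$ steps. So the roots are exactly the holders of $g^*$. By Proposition 3 with $\Delta=0$, there is more than one root with probability at most
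$$2^{1/K}-1+n2^{-D_m/K}\le2/K.$$
With a single root, the instance is $m$-admissible. By Proposition 6, the epoch achieves max-consensus except with probability $3/K$.

*Schedule* $m$ runs the epochs with $K=2^{m+10},2^{m+11},\dots$ in this order. Let $K_0$ be its first sufficient value. The bound on the length of an epoch grows by the factor $2^{m+7}$ each time, while each sufficient epoch fails with probability at most $3\cdot2^{-m-10}$. The expected time until the schedule succeeds is thus at most
$$c_1113^mK_0^{m+7}\Big(1+\sum_{i\ge0}(3/8)^i\Big)\le3c_1113^mK_0^{m+7}.$$
Either $K_0=2^{m+10}$, or $K_0/2$ is not sufficient. Hence
$$K_0^{m+7}\le2^{(m+10)(m+7)}+2^{m+7}\big(D+(\log n)^{1+7/m}\big).$$

Finally, run all schedules in parallel, with separate working variables. Schedule $m$ receives the iterations $k\equiv2^{m-1}\pmod{2^m}$. These sets partition $\mathbb N$, and schedule $m$ is slowed by a factor of at most $2^m$. This proves (5). ∎

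**Corollary 1.** *The protocol of Theorem 1 achieves finite-time max-consensus with probability one. For every fixed $\varepsilon>0$,*
$$\mathbb E\bar k=O\big(D+\log^{1+\varepsilon}n\big).$$
*For $n\ge4$, it also satisfies $\mathbb E\bar k\le(D+\log n)\,2^{O(\sqrt{\log\log n})}$.*

*Proof.* In (5), take $m=\lceil7/\varepsilon\rceil$ and $m=\lceil\sqrt{\log\log n}\,\rceil$, respectively. For the second choice, $2^{m^2}\le2^{2m+1}\log n$ and $(\log n)^{7/m}\le2^{7m}$. ∎

## 5 Lower Bound

We now allow identifiers, full knowledge of the graph, and a shared random seed. Over an ideal channel, agents could then write the digits of their states into disjoint positions of one real number, and a single sum would reveal all of them. We show that random fading rules out any such shortcut, without a continuity assumption on the protocol.

### 5.1 A Disclosure Game

There are $\nu$ players. Player $i$ holds $x_i\ge0$, and a random seed $\omega$ is public. In one *step*, every player announces an integer that depends on its own number, on $\omega$ and on the history. One player is then chosen on the basis of the public information, and its number is disclosed. After $T$ steps, a guess is computed from $\omega$ and the history. All these maps are Borel, and the integers may be arbitrarily large.

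**Proposition 7.** *Let $\Lambda=\lfloor\log\nu\rfloor-3\ge1$ and $T\le\Lambda/8$. For every strategy with $T$ steps, there is an input on which the guess equals $\max_i x_i$ with probability less than $1/3$.*

*Proof.* It suffices to construct a random input with this property. Give the players independent levels $\ell_i\in\{1,\dots,\Lambda\}$, with $\Pr(\ell_i>l)=2^{-l}$ for $0\le l<\Lambda$. Some player has level $\Lambda$ except with probability at most $e^{-16}$. Let $X_1,\dots,X_\Lambda$ be independent and uniform on $(0,1)$, and set
$$c_l=\sum_{a=1}^l\epsilon_aX_a,\qquad x_i=c_{\ell_i}.$$
Here $\epsilon_1=1$, and the scales $0<\epsilon_{a+1}\le\epsilon_a/2$ are chosen below.

The *front* $f$ is the highest level disclosed so far, initially $0$. In the *modified run*, each player announces as if it held $c_{\min(\ell_i,f+1)}$. Disclosures remain truthful.

*a) The modified run rarely succeeds.* Fix $\omega$ and $c_1,\dots,c_\Lambda$. Whether a given history with front $f$ occurs depends on the levels only through the truncated levels $\min(\ell_i,f+1)$. These also determine the next announcements and the next chosen player. Conditionally on the truncated levels, a player of level above $f$ has level above $f+t$ with probability at most $2^{-t}$. The front thus advances by at most 2 per step in expectation. It reaches $\Lambda$ with probability at most $2T/\Lambda\le1/4$.

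If the final front is below $\Lambda$, the history consists of integers and of numbers from $c_1,\dots,c_{\Lambda-1}$. Given $\omega$ and these numbers, such histories yield only countably many guesses, whereas $c_\Lambda$ has a density. Hence the modified run succeeds with probability at most $1/4+e^{-16}$.

*b) The two runs nearly coincide.* If the true and the modified run differ, they first differ in an announcement. This happens at some front $f\le\Lambda-2$, for a player $i$ of level at least $f+2$. That player answers differently for $c_{f+1}$ and for $c_{f+1}+\delta_i$, where
$$\delta_i=x_i-c_{f+1}\in[0,2\epsilon_{f+2}].$$
Let $B_f$ be the event that such a discrepancy occurs in some step of the modified run that starts with front $f$.

Fix the vector of levels, a step, and a player $i$ with $\ell_i\ge f+2$. As long as its front is at most $f$, the modified run is determined by $\omega,c_1,\dots,c_{f+1}$. The offset $\delta_i$ is independent of these. Let $\pi(\delta)$ be the probability that the step starts with front $f$ and has a discrepancy at player $i$, when $\delta_i$ is replaced by a constant $\delta$. Among the scales, $\pi$ depends only on $\epsilon_1,\dots,\epsilon_{f+1}$.

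We claim that $\pi(\delta)\to0$ as $\delta\downarrow0$. Condition on $\omega,c_1,\dots,c_f$. There are countably many possible histories with front $f$. For each of them, the announcement is an integer-valued Borel function $\varphi$ of the player's number. Translation is continuous in measure on bounded intervals, and $c_{f+1}$ is uniform on such an interval. Therefore
$$\Pr\big(\varphi(c_{f+1}+\delta)\ne\varphi(c_{f+1})\big)\to0.$$
The contribution of each history is also bounded by its conditional probability, and these probabilities sum to at most one. Dominated convergence, first over the histories and then over the conditioning, proves the claim.

There are finitely many level vectors, steps and players. For $f=0,\dots,\Lambda-2$ in turn, we can thus choose $\epsilon_{f+2}$ so small that $\Pr(B_f)\le1/(20\Lambda)$, whatever the later scales are. The true run then succeeds with probability at most $1/4+e^{-16}+1/20<1/3$. ∎

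### 5.2 From the Channel to the Game

**Theorem 2.** *Let the coefficients in (1) be i.i.d. over ordered pairs and iterations, independent of the seeds, and with a density on $(0,\infty)$. For all integers $2\le D<n$, there is a tree with $n$ nodes and diameter $D$ on which every protocol has an input with*
$$\mathbb E\bar k\ge(D+\log n)/74.$$
*This holds even with identifiers, shared randomness and knowledge of the tree.*

*Proof.* Take a path on $D$ nodes and call one end the *hub*. Attach $\nu=n-D$ further nodes, called *leaves*, to the hub. This tree has diameter $D$.

Compare the zero input with the input in which one leaf holds $1$ and all other agents hold $0$. After $D-1$ iterations, the state at the far end of the path has the same distribution in both cases. It is wrong with probability at least $1/2$ in one of them. For that input,
$$\mathbb E\bar k\ge D/2. \tag{6}$$

Now put $\Lambda=\lfloor\log\nu\rfloor-3$. Suppose that $\Lambda\ge1$, and let $k=\lfloor\Lambda/32\rfloor$. Give all path agents the initial state $0$. Let $\omega_0$ collect all seeds and all coefficients except those from the leaves to the hub. Let $\zeta=\sum_jh_j\tau_j$ be the contribution of the leaves to what the hub receives in one iteration.

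The leaves hear only the hub. Consequently, the hub's state is a function of $\omega_0$ and the values of $\zeta$ so far. The next signal $\tau_j$ of leaf $j$ is a function of the same data and of $x_j(0)$. We simulate one iteration by four steps of the game, with the leaves as players and with $\omega_0$ included in the public seed.

In each of the first three steps, every player announces whether its $\tau_j$ lies outside the span of the vectors found so far in this iteration. The first such player is disclosed, which makes its vector computable by everyone. This yields a basis $(\tau_b)_{b\in B}$ of the span of all the $\tau_j$, with $|B|\le3$. Disclosures that are not needed are made arbitrarily and ignored.

Write $\tau_j=\sum_{b\in B}a_{jb}\tau_b$, so that
$$\zeta=\sum_{b\in B}\Big(h_b+\sum_{j\notin B}h_ja_{jb}\Big)\tau_b. \tag{7}$$
In the fourth step, each player rounds its coordinates $a_{jb}$ to multiples of a constant $\theta>0$ and announces them, encoded as one integer. The simulation evaluates (7) with the rounded coordinates and with fresh coefficients taken from the public seed.

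Condition on the input, on $\omega_0$, on the earlier values of $\zeta$, and on the current $h_j$ with $j\notin B$. The brackets in (7) are then independent translates of the coefficient distribution. Rounding changes each translation by at most $\theta\sum_{j\notin B}h_j$.

Let $\rho(t)$ be the supremum of the total variation distances between the coefficient distribution and its translates by at most $t$. Since that distribution has a density, $\rho(t)\to0$ as $t\downarrow0$. Averaging over the $h_j$, the true and the simulated law of the next $\zeta$ differ in total variation by at most
$$3\,\mathbb E\,\rho\Big(\theta\sum_{j=1}^{\nu}h_j\Big).$$
This bound does not depend on the input or the past, and it tends to zero with $\theta$. Choose $\theta$ so that $k$ times the bound is at most $1/6$. For every input, the true and the simulated state of the hub after $k$ iterations then differ in total variation by at most $1/6$.

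Use the simulated state as the guess. The game has $4k\le\Lambda/8$ steps. By Proposition 7, there is an input on which the true state equals $x^*$ with probability less than $1/3+1/6$. For that input,
$$\mathbb E\bar k\ge(k+1)/2\ge\Lambda/64. \tag{8}$$
The bound $\mathbb E\bar k\ge\Lambda/64$ is trivial if $\Lambda\le0$.

Finally, $n\le2\nu D$ gives $\log n\le\Lambda+5+D$, and hence $D+\log n\le5D+\Lambda$. This is at most $74$ times the larger of the bounds (6) and (8). ∎

The argument for (6) applies to any two agents at distance $D$ in any graph. Under the fading of Theorem 2, and for fixed $\varepsilon$, the protocol of Theorem 1 is therefore optimal up to a constant factor on *every* connected graph with $D\ge\log^{1+\varepsilon}n$.

## 6 Conclusion

In synchronous undirected networks with noiseless i.i.d. fading that has a density, the worst-case expected time of exact max-consensus is $D+\log n$ up to a factor $2^{O(\sqrt{\log\log n})}$. It is $\Theta(D)$ when $D\ge\log^{1+\varepsilon}n$ for a fixed $\varepsilon>0$. The upper bounds hold for arbitrary positive coefficients. Each iteration uses three signals, whereas the time-division benchmark of [1] uses up to $nD$ slots in total.

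The constants in the protocol are large, so the result describes the achievable scaling and does not provide a practical design for small networks. The protocol also relies on exact arithmetic and on the absence of noise. It remains open whether $O(D+\log n)$ expected iterations always suffice, and whether the bounds of Corollary 1 can be attained with probability $1-1/n$ for all $D$.
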